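# How Long Must a Bloom Signature Be? A Sharp Hop–Length Trade-off for Link Prediction on Sparse Two-Community Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bloom signatures and subgraph sketches speed up link prediction by replacing each neighborhood with a short mergeable summary. Their guarantees concern the accuracy of overlap counts, and do not say how many hops and bits prediction itself needs. We determine this trade-off, at the level of exponents, on the symmetric two-community block model with $N$ featureless nodes, constant average degree $d$ and community eigenvalue $\lambda$, where $\lambda^2>d$. The predictor is chosen independently of the graph and reads the signatures within a constant distance of the target pair. Let $\gamma=\log_d(\lambda^4/d^3)$. With $\kappa\log_dN$ hops and $N^\beta$ bits, $\beta<1$, the outcome is governed by
$$\Gamma=\min(\beta,\kappa)+\gamma\min(\kappa,1).$$
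If $\Gamma<1$, no union-mergeable signature supports prediction asymptotically better than chance. If $\Gamma>1$, sampled Bloom signatures come arbitrarily close to the Bayes-optimal predictor that sees the whole graph. The optimal length is therefore $N^{1-\gamma+o(1)}$ when $\lambda^4>d^3$. When $\lambda^4\le d^3$, no mergeable signature with $O(\log N)$ hops and $N^{1-\varepsilon}$ bits helps.

## 1 Introduction

Link predictors such as SEAL [3] extract and process a subgraph for each candidate pair. BUDDY [2] and the Bloom signatures of Zhang, Yin, Wei, Li and Shrivastava [1] avoid this cost. They summarize the neighborhoods of each node once, and recover pairwise features from the summaries at prediction time. These summaries can be merged under set union, so message passing computes them for any number of hops.

The experiments in [1] suggest that this decoupling saves much computation at little cost in accuracy. The accompanying theory bounds the error of estimated overlaps. It leaves three questions open. Can overlaps support optimal prediction? How should hops be traded against length? Could a different sketch be much shorter?

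Worst-case bounds for set intersection [16] cannot answer these questions, because a predictor need not estimate an intersection at all. We therefore study prediction directly, on the sparse two-community block model. This is a demanding test. The constant-radius neighborhoods of a held-out edge look like those of a random pair, so all useful information must come through the signatures.

Our contributions, all for this model and for predictors of constant depth, are as follows.

- **A lower bound for every mergeable signature.** Below an explicit hop–length curve, no decoder beats chance. This covers Bloom filters, MinHash, HyperLogLog and their combinations, even when the summarized neighborhoods fill the giant component.
- **Optimal prediction from Bloom signatures.** Above the same curve, a corrected common-neighbor score followed by local belief propagation approaches the Bayes-optimal predictor as the depth grows. Performance thus jumps from chance to optimal, and one hash function attains the best exponent.
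- **A polynomial saving per link.** When $\gamma>0$, signatures of $N^{1-\gamma+\varepsilon}$ bits suffice. An enclosing subgraph remains uninformative until it has about $N^{1/(1+\gamma)}$ nodes, which is polynomially more.

## 2 Preliminaries and Related Work

**Notations.** Fix constants $d>1$ and $\lambda$ with $\sqrt d<|\lambda|<d$. Put
$$\theta=\lambda/d,\qquad g=\lambda^2/d>1,\qquad \gamma=\log_d(\lambda^4/d^3)\in(-1,1),\qquad T=\log_dN .$$
Note that $g^2=d^{1+\gamma}$. The graph $G$ has node set $V=[N]$ and independent uniform hidden types $\sigma_x\in\{\pm1\}$. Given the types, each pair $xy$ is an edge independently with probability $p_{\sigma_x\sigma_y}=(d+\lambda\sigma_x\sigma_y)/N$.

The target $(u,v)$ is a uniformly random pair of distinct nodes. We write $B_t(x)$ for the set of nodes within distance $t$ of $x$. The *enclosing subgraph* $G_t$ is the subgraph induced on $B_t(u)\cup B_t(v)$, with $u,v$ marked. The notation $\tilde O$ hides powers of $\log N$, and w.h.p. means with probability tending to one.

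**Link prediction.** Let $Y=\sigma_u\sigma_v$. Masking the pair $uv$ changes the law of $G$ by $O(1/N)$ in total variation, which we ignore. Conditioning $uv$ to be an edge reweights everything else by $1+\theta Y$. Given features $F$, the likelihood ratio between a held-out edge and a random pair is therefore $1+\theta\,\mathbb E[Y\mid F]$. The Bayes-optimal score is
$$\eta=\mathbb E[Y\mid G,u,v].$$
If $\mathbb E[Y\mid F]\to0$ in $L^1$, every score computed from $F$ has AUC $1/2+o(1)$.

**Definition 2.1.** A map $s:2^V\to\{0,1\}^b$ is *mergeable* if $s(A)$ and $s(B)$ determine $s(A\cup B)$. A *$(k,b)$-scheme* is a random sequence $s_0,\dots,s_k$ of such maps, independent of $(G,\sigma,u,v)$. Its *depth-$L$ features* $F_L$ consist of these maps, the subgraph $G_L$, and the signatures $s_t(B_t(x))$ for all $x\in G_L$ and $t\le k$.

On featureless graphs, $F_L$ contains all inputs to the $L$-layer models of [1, 2], including the edge features derived from signatures.

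**Sampled Bloom signatures.** The Bloom signature [1] hashes nodes into $[n]$ and records which positions a set hits. We use a fully random hash and keep only the first $\alpha n$ positions. The result can be stored in two ways, both mergeable:

- The *dense* form is the bit array.
- The *sparse* form lists the set bits, and becomes an overflow symbol once the list exceeds a fixed capacity. When there are no collisions, this is coordinated sampling [20].

**Prediction on block models.** The communities can be detected exactly when $\lambda^2>d$ [8, 9, 19]. Guarantees for neighborhood-based link prediction and matrix estimation are known for growing degrees [5, 6, 7].

The closest earlier work is the sphere comparison algorithm of Abbe and Sandon [4]. It counts held-out edges between two spheres, and in our notation assumes $\lambda^2>4d$, $\lambda^8>d^7$ and $\lambda^4>4d^3$. The idea that a statistic of two large neighborhoods reveals the product of their community biases is theirs. They set intersection sizes aside because membership in two neighborhoods is dependent. Our score corrects for that dependence.

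Limits of local exploration are studied in [14, 15]. Those results do not apply to signatures, which may depend on the entire component. Our proofs use information percolation [12, 13], the strategy of refining a rough estimate by belief propagation [10, 11], and backwards analysis as in the sampling lemma of [17].

## 3 Optimal Signatures for Link Prediction

### 3.1 The Hop–Length Trade-off

**Theorem 3.1.** *Fix $\kappa>0$ and $0<\beta<1$. Let $k=\lfloor\kappa T\rfloor$, $b=\lfloor N^\beta\rfloor$, $\bar\kappa=\min(\kappa,1)$ and*
$$\Gamma=\min(\beta,\bar\kappa)+\gamma\bar\kappa .$$

*(a) If $\Gamma<1$, then $\mathbb E\,\big|\mathbb E[Y\mid F_L]\big|\to0$ for every sequence of $(k,b)$-schemes and every fixed $L$.*

*(b) If $\Gamma>1$, there is a $(k,b)$-scheme of sparse sampled Bloom signatures with the following property. For every $\delta>0$ there are a constant $L$ and an explicit function $f$ of $F_L$ such that*
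$$\limsup_{N\to\infty}\mathbb E(f-\eta)^2\le\delta .$$
*Moreover, $\liminf\mathbb E\eta^2>0$. If $\kappa\ge1$, the first $b$ bits of an ordinary Bloom signature with hash range $N$ also suffice.*

Suppose $\gamma>0$. Signatures become useful at about $T/(1+\gamma)$ hops. From there to $T$ hops, the optimal length is
$$N^{1+o(1)}\,(d^3/\lambda^4)^k .$$
Further hops do not lower the exponent. All proofs are in Appendix A.

### 3.2 Recovering Communities from Overlaps

A *broadcast tree* is a Galton–Watson tree with Poisson$(d)$ offspring and a uniform root type, in which each child agrees with its parent with probability $(1+\theta)/2$. Let $t_1=\lceil\sqrt{\log N}\rceil$. We couple $G_{t_1+L}$, w.h.p., with the first levels of two independent broadcast trees (Appendix A.1). In these trees, the Kesten–Stigum limit
$$Z_x=\lim_{t\to\infty}\lambda^{-t}\sum_{w\in B_t(x)}\sigma_w$$
exists almost surely because $\lambda^2>d$. It measures the community bias around $x$.

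Let $\hat a_x$ be the signature estimate of $|B_{t+1}(x)|/N$, and let $\hat i_s$ be the estimate of $|B_s(x)\cap B_s(y)|/N$. Define
$$\hat S(x,y)=\frac{N^2}{\lambda^{2t+2}}\Big[\hat i_{t+1}-\hat a_x\hat a_y-(1-\hat a_x)(1-\hat a_y)\big(e^{d\hat i_t}-1\big)\Big].\tag{1}$$
The second term removes overlap due to chance. The third removes overlap inherited from the previous hop.

**Theorem 3.2.** *Let $t=\lfloor\kappa'T\rfloor$, where $\kappa'<1$ and $(1+\gamma)\kappa'>1$. For $x\in B_L(u)$ and $y\in B_L(v)$, we have $\hat S(x,y)-Z_xZ_y\to0$ in probability in each of the following settings:*

1. *sparse signatures with $n=N^3$, $\alpha=N^{\beta'}/d^t$ and $N^\beta$ bits, where $\beta'<\min(\beta,\kappa')$ and $\beta'+\gamma\kappa'>1$;*
2. *dense signatures with $n=N$ and $N^\beta$ bits, where $4-(3+\gamma)\kappa'<\beta<1$.*

### 3.3 Why Shorter Signatures Fail

The lower bound has three ingredients. The first is that the target's neighborhoods carry no information up to a certain radius.

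**Lemma 3.3.** *If $r=\rho T+O(1)$, with $0<\rho<1$ and $(1+\gamma)\rho<1$, then $\mathbb E[Y\mid G_r]\to0$ in $L^1$.*

The second is that this uninformative subgraph nearly determines all later overlap counts. Call the nodes $x_1,\dots,x_K$ of $G_L$ *sources*. The *depth-$t$ label* $\ell^t(w)$ is the vector of distances from the sources to $w$, with entries above $t$ replaced by $\infty$. Let $\nu^t$ be the empirical distribution of these labels. For finite measures, let $h(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$ be the Hellinger distance. Write $\bar t=\min(t,T)$.

**Lemma 3.4.** *Let $r$ be as in Lemma 3.3. Let $G'$ be a conditionally independent copy of $G$ given $G_{r+L}$, with label distributions $\nu'^t$. For every $\varepsilon>0$, w.h.p., for all $r\le t\le\log^2N$,*
$$h^2(\nu^t,\nu'^t)\le N^{\varepsilon}\Big(\frac{d^{\bar t-r}}{N}+\frac{g^{2\bar t}}{N^2}\Big).$$

The third is that a mergeable signature can be computed from few observations, so it cannot detect such small differences.

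**Lemma 3.5.** *Let $s$ be a $b$-bit mergeable map, and let $A$ be a uniformly random $m$-subset of $V$, with $m\ge1$. Then $s(A)$ can be computed exactly with an expected $O(bN\log N/m)$ queries of the form "is $w\in A$?".*

### 3.4 Complexity Comparison

For $\gamma>0$, Theorem 3.1 and Lemma 3.3 give the following input sizes per link. The last column refers to predictors that come arbitrarily close to $\eta$.

| Input | No better than chance | Near-optimal |
|---|---|---|
| Enclosing subgraph of radius $k$ | $d^k\le N^{1/(1+\gamma)-\varepsilon}$ | $d^k\ge N^{1/(1+\gamma)+\varepsilon}$ |
| Mergeable signatures, best $k=O(\log N)$ | $b\le N^{1-\gamma-\varepsilon}$ | $b\ge N^{1-\gamma+\varepsilon}$ |

The upper right entry holds because $F_L$ can be computed from $G_{k+L}$. For $d=50$ and $\lambda=40$, the two exponents are about $0.56$ and $0.23$.

For $d^{1/2}<|\lambda|\le d^{3/4}$, every scheme with $\beta<1$ fails. Yet one globally computed bit per node beats chance in this range [8, 9]. The loss comes from restricting node encodings to mergeable summaries of neighborhoods.

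## 4 Conclusion

On sparse two-community graphs, one inequality between hops and bits separates chance from optimal link prediction at constant depth. Sampled Bloom signatures attain this boundary, so no other mergeable sketch has a better exponent. A polynomial improvement requires leaving the framework, for example through deeper message passing or through aggregation that counts walks with multiplicity.

## A Deferred Proofs

Besides classical probability, we use three published results.

- **Information percolation** [12, Theorem 3.6]. Let the nodes of a finite graph carry independent uniform signs $\tau_a$. Observe each edge product $\tau_a\tau_b$ through an independent symmetric channel with output $O_{ab}$. Open each edge independently with probability $\mathbb E\big[\mathbb E[\tau_a\tau_b\mid O_{ab}]^2\big]$. Then $\mathbb E\big[\mathbb E[\tau_u\tau_v\mid O]^2\big]$ is at most the probability that an open path joins $u$ and $v$.
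- **Robust reconstruction** [11, Theorem 1]. Observe the depth-$L$ types of a broadcast tree through independent copies of a fixed nontrivial symmetric channel. As $L\to\infty$, the law of the root's posterior converges to a limit that does not depend on the channel.
- **Sampling** [18]. Consider $Q$ draws from an urn of $N$ balls in $c$ colors. Drawing with and without replacement differ by $O(cQ/N)$ in total variation.

The number $K$ of sources is bounded in probability. It therefore suffices to argue on the event $K\le K_0$ for each constant $K_0$, and hidden constants may depend on $K_0$.

The distance $h$ does not increase under restriction, pushforward or averaging. On probability measures it dominates total variation, and $h^2$ is subadditive over products. For Poisson processes,
$$h^2(\mathrm{Poi}(\mu),\mathrm{Poi}(\mu'))=2\big(1-e^{-h^2(\mu,\mu')/2}\big)\le h^2(\mu,\mu').\tag{2}$$

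### A.1 Enclosing Subgraphs: Proof of Lemma 3.3

Node names are exchangeable and carry no information, so we ignore them.

**An exact representation.** First suppose that the number of nodes other than $u,v$ is Poisson$(N)$. Process the nodes within distance $r$ of $\{u,v\}$ in breadth-first order, revealing their edges and ordering new neighbors at random. Given the typed record so far, the number of undiscovered nodes of type $\sigma$ is Poisson with mean $Nq_\sigma/2$, where
$$q_\sigma=\prod_{x'\text{ processed}}(1-p_{\sigma\sigma_{x'}}).$$
So the next node $x$ has Poisson$\big(q_\sigma(d+\lambda\sigma\sigma_x)/2\big)$ new neighbors of type $\sigma$.

Let $\mathcal T$ consist of two independent broadcast trees of depth $r+1$. Give each pair of its nodes a conditionally independent mark $\xi_{ab}\sim\mathrm{Bernoulli}(p_{\sigma_a\sigma_b})$. Starting from the roots, process a retained node $x$ as follows:

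- Retain each child of $x$ that has no mark to an earlier processed node.
- Join $x$ to each previously retained, unprocessed node $y$ with $\xi_{xy}=1$.

No mark is inspected twice, so this reproduces the exploration exactly. The procedure never looks at the types.

**Fixing the number of nodes.** Let $X$ count the discovered non-root nodes, and let $M=N(q_++q_-)/2$ at the end. Each step adds a Poisson number of nodes whose mean is the decrease in $M$. Hence $X-(N-M)$ is the final value of a martingale, with variance $\mathbb EX=O(d^r)=o(N)$.

Conditioning on $N$ nodes in total reweights the record by
$$\frac{\Pr[\mathrm{Poi}(M)=N-2-X]}{\Pr[\mathrm{Poi}(N)=N-2]}.$$
By Stirling's formula, this ratio tends to $1$ in probability. So the two laws of the typed record differ by $o(1)$ in total variation. For radius $o(\log N)$ all marks vanish w.h.p., which gives the coupling of Section 3.2.

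**Reduction to percolation.** It remains to bound $\mathbb E[Y\mid\mathcal T,\xi]$. Select each pair of nodes with probability $2d/N$, and reveal $\sigma_a\sigma_b$ on the selected pairs. The marks can be simulated from this information.

Let $\epsilon_u=\epsilon_v=1$, give all other nodes independent uniform signs $\epsilon_a$, and put $\tau_a=\epsilon_a\sigma_a$. The $\tau_a$ are independent, uniform, and independent of the products $\sigma_a\sigma_b$ along tree edges. On a tree edge, $\epsilon_a\epsilon_b$ is thus an observation of $\tau_a\tau_b$ through a binary symmetric channel with correlation $\theta$. These observations determine $\epsilon$. Together with $\tau_a\tau_b$ on the selected pairs, they determine all revealed products.

Since $\tau_u\tau_v=Y$, information percolation applies, with tree edges open with probability $\theta^2$ and all selected pairs open. Let $C$ range over the clusters of open tree edges. Given these clusters, a union bound over sequences of distinct clusters gives
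$$\Pr[u\leftrightarrow v]\le\frac{2d}{N}|C_u||C_v|\sum_{j\ge0}\Big(\frac{2d}N\sum_C|C|^2\Big)^j .$$
The open descendants of a node form a Poisson$(g)$ branching process. Its size over $j$ generations has mean $O(g^j)$ and second moment $O(g^{2j})$. Therefore $\mathbb E|C_u||C_v|=O(g^{2r})=o(N)$, and
$$\mathbb E\sum_C|C|^2\le\sum_{j\le r+1}d^j\,O(g^{2(r-j)})=O\big(r\max(d,g^2)^r\big)=o(N).$$
The connection probability tends to zero. ∎

### A.2 One Step of Neighborhood Growth

Split the label distribution by type:
$$\nu^t_\sigma(c)=\frac2N\,\#\{w:\sigma_w=\sigma,\ \ell^t(w)=c\},\qquad \mu^t_\sigma=\frac{d+\lambda\sigma}2\,\nu^t_++\frac{d-\lambda\sigma}2\,\nu^t_- .$$
Thus $\nu^t=(\nu_+^t+\nu_-^t)/2$. For a measure $\mu$ on labels, let $\Phi(\mu)$ be the law of one plus the coordinatewise minimum of a Poisson process with intensity $\mu$. An empty minimum is $\infty$.

**Lemma A.1.** *W.h.p., for every choice of at most $K_0$ sources in $V$, every $t\le\log^2N$ and both types,*
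$$h\big(\nu_\sigma^{t+1},\Phi(\mu^t_\sigma)\big)=\tilde O(N^{-1/2}).$$
*In particular, if $X$ nodes of type $\sigma$ have their depth-$(t+1)$ labels in a set $\mathcal A$, then*
$$X=\tfrac N2\,\Phi(\mu_\sigma^t)(\mathcal A)+\tilde O(\sqrt X+1).\tag{3}$$

*Proof.* Replace each edge probability $p$ by $1-e^{-p}$. This changes the law of the typed graph by $O(1/N)$ in $h^2$. For now, take fixed sources and Poisson$(N)$ other nodes.

Fix a depth-$(t+1)$ label $c$ with no zero entry, and put $\bar c_j=\min(c_j,t+2)$. A set $S$ of non-source nodes is exactly the set of nodes with label $c$ if and only if both of the following hold, with labels measured in $G-S$:

1. No node of $G-S$ has depth-$(t+1)$ label $c$.
2. Every $w\in S$ satisfies $c=1+\min\{\ell^t(y):y\notin S,\ y\sim w\}$.

Indeed, on either side of this equivalence, all of $S$ is at distance at least $\bar c_j$ from $x_j$. Under condition 2, this follows by considering the first entry of a path into $S$. So deleting $S$ changes no distance from $x_j$ that is at most $\bar c_j$, and both implications follow.

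Given a typed graph $G^\circ$, an additional node of type $\sigma$ satisfies condition 2 with probability $\pi_\sigma=\Phi(\mu^t_\sigma(G^\circ))(c)$. These events are independent, and the edges inside $S$ are unconstrained. Hence the probability that $G-S=G^\circ$ and that $S$ has $X_\sigma$ nodes of type $\sigma$ is
$$\Pr[\text{the Poisson model produces }G^\circ]\cdot\mathbf 1[\text{condition 1}]\cdot\prod_\sigma\frac{(N\pi_\sigma/2)^{X_\sigma}}{X_\sigma!}.$$
Given $G-S$, the count $X_\sigma$ is therefore exactly Poisson$(N\pi_\sigma/2)$. The value $\pi_\sigma$ depends only on the typed balls $B_s(x_j)$ with $s<\bar c_j$. These agree in $G$ and $G-S$, so $\pi_\sigma=\Phi(\mu^t_\sigma)(c)$.

A Poisson variable $X$ with mean $m$ satisfies $\Pr[|\sqrt X-\sqrt m|>z]\le2e^{-z^2}$, by the Chernoff bound and the inequality $x\ln(x/m)-x+m\ge(\sqrt x-\sqrt m)^2$. Take $z=\log N$. The failure probability survives conditioning on $N$ nodes in total, which costs a factor $O(\sqrt N)$. It also survives a union bound over all sources, depths and labels.

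Finally, sum the squared errors over the polylogarithmically many labels. Labels with a zero entry belong to sources and contribute $O(1/N)$. ∎

Call a source *alive* if some node is at distance exactly $t_1$ from it, and *dead* otherwise. For a source $x$, write $C_t=|B_t(x)|$ and $M_t=\sum_{w\in B_t(x)}\sigma_w$.

**Lemma A.2.** *Fix a sufficiently small $\varepsilon>0$, and let $t_0=\lceil(1+4\varepsilon)T\rceil$.*

1. *W.h.p., $C_t=\tilde O(d^t)$ and $M_t=\tilde O(|\lambda|^t)$ for all $t\le\log^2N$.*
2. *If $t=\lfloor\rho T\rfloor$ with $0<\rho<1$, then $\lambda^{-t}M_t-Z_x\to0$ in probability.*
3. *W.h.p., every alive source satisfies $C_t\ge d^{\bar t}N^{-2\varepsilon}$ for all $t$. For a constant $c_0>0$, it also satisfies*
$$d\exp\big(-(dC_{t_0}\pm\lambda M_{t_0})/N\big)\le1-c_0 .\tag{4}$$

*Proof.* Lemma A.1 gives $\sqrt{C_{t+1}}\le\sqrt{dC_t}+\tilde O(1)$, so $C_t=\tilde O(d^t)$. By (3),
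$$\begin{aligned}C_{t+1}&=N\big(1-e^{-dC_t/N}\cosh(\lambda M_t/N)\big)+\tilde O(\sqrt{C_{t+1}}),\\ M_{t+1}&=Ne^{-dC_t/N}\sinh(\lambda M_t/N)+\tilde O(\sqrt{C_{t+1}}).\end{aligned}$$
Since $|\lambda M_t|\le dC_t$, we get $|M_{t+1}|\le|\lambda M_t|+\tilde O(d^{t/2})$. This proves part 1, because $|\lambda|>\sqrt d$.

The two main terms equal $dC_t$ and $\lambda M_t$ up to factors $1+O(C_t/N)$. Over $t_1\le t\le\rho T$, these factors multiply to $1+o(1)$. The normalized additive errors sum to $\tilde O\big((\sqrt d/|\lambda|)^{t_1}\big)=o(1)$. So $d^{-t}C_t$ and $\lambda^{-t}M_t$ change by $o(1)$ in probability over this range. The tree coupling now gives part 2.

In an infinite broadcast tree, $\lim d^{-t}C_t$ is almost surely positive. Being alive differs from having an infinite tree with probability $o(1)$. Taking $\rho=1-\varepsilon$ and using that $C_t$ is nondecreasing gives the lower bound in part 3.

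For $(1-\varepsilon)T\le t\le t_0$ and small $\varepsilon$, part 1 gives $M_t=o(N)$, so $(M_t/N)^2=o(C_t/N)$. Thus $z_t=C_t/N$ satisfies
$$z_{t+1}=(1+o(1))(1-e^{-dz_t}).$$
Starting from at least $N^{-2\varepsilon}$, it grows by a factor of at least $\sqrt d$ per step until it reaches a small constant. This takes at most $4\varepsilon T$ steps. After $O(1)$ more steps it exceeds any given constant below the positive root $\zeta$ of $\zeta=1-e^{-d\zeta}$. The standard inequality $de^{-d\zeta}<1$ gives (4). ∎

### A.3 Stability of Overlap Counts: Proof of Lemma 3.4

Put $D_t=h(\nu^t_+,\nu^t_-)$ and $R_t=h(\nu^t,\nu'^t)$. Primes refer to $G'$, which has the same law as $G$.

**Dependence between labels and types.** At a single label, write $\nu_\pm^t=a(1\pm\delta)$, so that $\mu_\pm^t=da(1\pm\theta\delta)$. This label contributes $a\varphi(\delta^2)$ to $D_t^2$, where $\varphi(z)=2-2\sqrt{1-z}$. The function $\varphi$ is convex, with $\varphi(0)=0$ and $\varphi(z)\ge z$. Hence
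$$h(\mu^t_+,\mu^t_-)\le\sqrt g\,D_t,\qquad\sum a\delta^2\le D_t^2.\tag{5}$$
By (2) and Lemma A.1, $D_{t+1}\le\sqrt g\,D_t+\tilde O(N^{-1/2})$. Since $D_0=\tilde O(N^{-1/2})$ w.h.p.,
$$D_t^2=\tilde O(g^t/N).\tag{6}$$

**Types affect the labels only at second order.** Consider the equal mixture of $\mathrm{Poi}(\mu_+^t)$ and $\mathrm{Poi}(\mu_-^t)$. Under $\mathrm{Poi}(d\nu^t)$, the likelihood ratios of components $\sigma$ and $\sigma'$ have inner product $e^{\sigma\sigma'z}$, where $z=g\sum a\delta^2$. So the mixture has $\chi^2$-divergence $\cosh z-1$ from $\mathrm{Poi}(d\nu^t)$. Its Hellinger distance is at most $\min(\sqrt2,\sqrt{\cosh z-1})\le2z$. With Lemma A.1 and (5), this gives
$$h\big(\nu^{t+1},\Phi(d\nu^t)\big)\le2gD_t^2+\tilde O(N^{-1/2}).\tag{7}$$
Consequently,
$$R_{t+1}\le\sqrt d\,R_t+\tilde O\big(N^{-1/2}+g^t/N\big).$$
Also $R_r=0$, since $G_{r+L}$ determines $\nu^r$. We unroll the recursion. The quantity $d^{(t-s)/2}g^s$ is largest at $s=r$ or $s=t$, and $g^r\le\sqrt N$. Hence
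$$R_t^2=\tilde O\big(d^{t-r}/N+g^{2t}/N^2\big).\tag{8}$$
For $t\le t_0$, replacing $t$ by $\bar t$ in (6) and (8) costs a factor $N^{O(\varepsilon)}$.

**Errors stop growing after $t_0$.** Call a label entry *early* if it is at most $t_0$, and *late* otherwise. Let $J$ be a set of alive sources. For a measure $\mu$ on labels, form $\mu^J$ by restricting to labels whose $J$-entries are all late, and then truncating the other entries at $t_0$.

For $t\ge t_0$ we have $(\nu^t)^\emptyset=\nu^{t_0}$. Truncation does not affect the entries of dead sources. Grouping labels by their set of late alive entries therefore gives
$$h^2(\nu^t,\nu'^t)\le\sum_Jh^2\big((\nu^t)^J,(\nu'^t)^J\big),$$
and likewise for the pair $\nu_+^t,\nu_-^t$.

By (4), each of the measures $\mu=\mu_\pm^t$ and $\mu=d\nu^t$ satisfies $d\exp(-\mu\{\text{entry }j\text{ is early}\})\le1-c_0$ for every alive $j$. We claim that, for such $\mu$, any $\mu'$ and $J\ne\emptyset$,
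$$h\big(\Phi(\mu)^J,\Phi(\mu')^J\big)\le\sqrt{\frac{1-c_0}d}\;h(\mu^J,\mu'^J)+O(1)\sum_{I\subsetneq J}h(\mu^I,\mu'^I).\tag{9}$$

To prove this, split $\Phi(\mu)^J$ according to the set $I\subseteq J$ of entries that exceed $t_0+1$. The part indexed by $I$ requires that no Poisson point has an early $I$-entry. This has probability $e^{-a}$, where $a=\mu\{\text{some }I\text{-entry is early}\}$.

Given this event, truncate the points at $t_0$ outside $I$. They then have law $\mathrm{Poi}(\mu^I)$. They determine whether the entries in $J\setminus I$ equal $t_0+1$, and if so, they determine the recorded label. So this part is obtained from $e^{-a}\mathrm{Poi}(\mu^I)$ by a restriction and a pushforward that do not depend on $\mu$. By (2), the corresponding parts for $\mu$ and $\mu'$ are at distance at most
$$e^{-a/2}h(\mu^I,\mu'^I)+|e^{-a/2}-e^{-a'/2}|.$$
The last term is at most $|\sqrt a-\sqrt{a'}|\le h(\mu^\emptyset,\mu'^\emptyset)$. For $I=J$ we have $e^{-a}\le(1-c_0)/d$. Summing over $I$ proves (9).

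Now let $y_t^J=h\big((\nu^t_+)^J,(\nu^t_-)^J\big)$. The first inequality of (5) also holds for the restricted measures, and $g\le d$. So (9) and Lemma A.1 give
$$y_{t+1}^J\le\sqrt{1-c_0}\;y^J_t+O(1)\sum_{I\subsetneq J}y_t^I+\tilde O(N^{-1/2}),$$
while $y_t^\emptyset=D_{t_0}$. Induction on $|J|$ yields $D_t=O(D_{t_0})+\tilde O(N^{-1/2})$ for $t\ge t_0$.

Apply the same argument to the pair $d\nu^t,d\nu'^t$, with (7) in place of Lemma A.1. This gives
$$R_t=O\big(R_{t_0}+D_{t_0}^2+D_{t_0}'^2\big)+\tilde O(N^{-1/2}).$$
Together with (6) and (8), this proves the lemma, since $\varepsilon$ can be taken arbitrarily small. ∎

### A.4 The Lower Bound

*Proof of Lemma 3.5.* Call $w\in B$ *pivotal* in $B$ if $s(B\setminus\{w\})\ne s(B)$. Distinct sets $P,P'$ of pivotal elements have distinct signatures. Otherwise, take $w\in P\setminus P'$, exchanging the two sets if necessary. Merging each with $B\setminus\{w\}$ would give $s(B)=s(B\setminus\{w\})$. Hence every set has at most $b$ pivotal elements.

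Scan $V$ in random order, maintaining the signature of the members of $A$ passed so far. Query an element only if adding it would change this signature. The final signature is $s(A)$.

Condition on which scan positions hold members of $A$. The order itself remains uniform. Consider a position preceded by $j$ members. Its element and those members form a uniformly random ordered $(j+1)$-tuple. It is queried only if it is pivotal in that tuple, which has probability at most $b/(j+1)$. The expected number of positions preceded by exactly $j$ members is at most $(N+1)/(m+1)$. Summing over $0\le j\le m$ completes the proof. ∎

*Proof of Theorem 3.1(a).* Suppose first that $\kappa<1$ and $(1+\gamma)\kappa<1$. The features are a function of $G_{k+L}$ and independent randomness, so Lemma 3.3 applies.

In the remaining cases, we claim that
$$\beta<\min\Big(1,\frac1{1+\gamma}\Big),\qquad\beta+\max(\gamma,0)\,\bar\kappa<1.\tag{10}$$
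This is immediate if $\gamma\le0$. If $\gamma>0$, then $(1+\gamma)\bar\kappa\ge1$. So $\Gamma<1$ forces $\beta<1-\gamma\bar\kappa\le1/(1+\gamma)$.

Choose $\rho$ with $\beta<\rho<\min(1,1/(1+\gamma))$, and let $r=\lfloor\rho T\rfloor$. Generate $G$, and the copy $G'$ of Lemma 3.4, on anonymous nodes. Then assign the names in $V$ by an independent uniform bijection. Fix $G$ and $G'$ satisfying Lemmas 3.4 and A.2(3) with a small $\varepsilon$. We compare the laws of their features.

**Computing the features by queries.** Run stages $t=k,k-1,\dots,r+1$. In stage $t$, use Lemma 3.5 to compute $s_t(B_t(x))$ for each alive source $x$. Answer each query with the full depth-$t$ label of the node bearing the queried name. Afterwards, query all remaining names at depth $r$. This determines the names of the sources, the signatures of radius at most $r$, and the signatures of dead sources. We have then computed $F_L$.

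Set
$$Q_t=\lceil bN^{1+3\varepsilon}/d^{\bar t}\rceil .$$
By Lemmas 3.5 and A.2(3), the stages from $k$ down to $t$ make $\tilde O(Q_tN^{-\varepsilon})$ queries in expectation. So w.h.p., for every $t$, they make at most $Q_t$.

**Reduction to a random sample.** Each newly queried name belongs to a uniformly random node among those not yet seen. Listing the nodes in order of first query therefore gives a uniform ordering $w_1,\dots,w_N$, independent of the signature maps and scan orders.

Let $t(i)$ be the largest $t\in(r,k]$ with $Q_t\ge i$, or $r$ if there is none. Define
$$W=\big(\ell^{t(i)}(w_i)\big)_{i\le N}.$$
When the query bounds hold, $W$ answers every query. So, up to an event of probability $o(1)$, the features are a randomized function of $W$. This function is the same for $G$ and $G'$.

**The samples are indistinguishable.** Let $Q=Q_{r+1}$. Given the first $Q$ entries of $W$, the rest are a uniform arrangement of the remaining depth-$r$ labels. This rule is the same for both graphs, because $\nu^r=\nu'^r$.

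There are polylogarithmically many labels, and $Q/N=O(N^{\beta-\rho+3\varepsilon})$. By the sampling bound, we may draw the first $Q$ entries with replacement at a cost of $o(1)$. The squared Hellinger distance between the two resulting product laws is at most
$$\sum_{t=r+1}^kQ_t\,h^2(\nu^t,\nu'^t)\le N^{5\varepsilon}\Big(\frac b{d^r}+\max_{r<t\le k}\frac{b\,d^{\gamma\bar t}}N\Big).$$
By (10), this is $o(1)$ for small $\varepsilon$.

Thus the features $F_L$ of $G$ and $F_L'$ of $G'$ have nearly the same conditional law. Uniformly over functions $f$ with $|f|\le1$,
$$\mathbb E[Yf(F_L)]=\mathbb E[Yf(F_L')]+o(1)\le\mathbb E\,\big|\mathbb E[Y\mid G_{r+L}]\big|+o(1).$$
The inequality holds because $F_L'$ is independent of $Y$ given $G_{r+L}$. The right side is $o(1)$ by Lemma 3.3. Take $f=\operatorname{sign}\mathbb E[Y\mid F_L]$ to finish. ∎

### A.5 The Overlap Score: Proof of Theorem 3.2

Let $m=d^t$. The hypotheses give $\sqrt N\le m\le N^{\kappa'}$. Write $I_s=B_s(x)\cap B_s(y)$ and $\sigma(A)=\sum_{w\in A}\sigma_w$.

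**The intersection is small and nearly balanced.** Suppose $w\in B_s(u)\cap B_s(v)$. Take a shortest path from $u$ to $w$, and follow a shortest path from $v$ to $w$ until it meets the first. This gives a tree with legs of lengths $j_1,j_2,j_3$ ending at $u,v,w$, where $j_1+j_3\le s$ and $j_2+j_3\le s$.

A given tree with $j$ edges is present with probability $(d/N)^j$. Hence
$$\mathbb E|B_s(u)\cap B_s(v)|\le\sum d^{j_1+j_2+j_3}/N=O(d^{2s}/N).$$
Taking $s=t+1+L$ shows that $|I_{t+1}|=\tilde O(m^2/N)$ w.h.p. By Cauchy–Schwarz, (5) and (6),
$$|\sigma(I_t)|\le\sqrt{N|I_t|}\,D_t=\tilde O\big(|\lambda|^t\sqrt{m/N}\big)=o(|\lambda|^t).\tag{11}$$

**The signal.** For a type $\tau$, let $\mu_\tau(A)=(d|A|+\lambda\tau\sigma(A))/N$, and put
$$P_\tau=1-e^{-\mu_\tau(B_t(x))},\qquad Q_\tau=1-e^{-\mu_\tau(B_t(y))},\qquad z_\tau=e^{\mu_\tau(I_t)}-1 .$$
By inclusion–exclusion, the Poisson process in Lemma A.1 hits both balls with probability
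$$\iota_\tau=P_\tau Q_\tau+(1-P_\tau)(1-Q_\tau)z_\tau .$$
Write $P_\tau=\bar P+\tau\Delta P$, and similarly for $Q$, $z$ and $\iota$. Averaging over $\tau$ gives
$$\bar\iota-\bar P\bar Q-(1-\bar P)(1-\bar Q)\bar z=(1+\bar z)\,\Delta P\,\Delta Q-\Delta z\big[(1-\bar Q)\Delta P+(1-\bar P)\Delta Q\big].$$
By Lemma A.2, in probability,
$$\Delta P=\lambda^{t+1}(Z_x+o(1))/N,\qquad\Delta Q=\lambda^{t+1}(Z_y+o(1))/N .$$
By (11), $\Delta z=o(|\lambda|^t/N)$ and $\bar z=e^{d|I_t|/N}-1+o(\lambda^{2t}/N^2)=o(1)$. So formula (1), evaluated at
$$(\hat a_x,\hat a_y,\hat i_t,\hat i_{t+1})=(\bar P,\bar Q,|I_t|/N,\bar\iota),$$
equals $Z_xZ_y+o(1)$.

**Errors for sparse signatures.** W.h.p. the hash is injective on $V$. The number of set bits in a signature, or in the AND of two signatures, is then binomial with success probability $\alpha$. These counts are $\tilde O(N^{\beta'})$ w.h.p., so a capacity of $N^\beta/(4\log_2N)$ positions is not exceeded. We divide the counts by $\alpha N$ to obtain the estimates.

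By (3) and Chebyshev's inequality, the estimates differ from the ideal values above by
$$\tilde O\Big(\frac{m}{N^{3/2}\sqrt\alpha}\Big)\ \text{ for }\hat i_t,\hat i_{t+1},\qquad\tilde O\Big(\frac{\sqrt m}{N\sqrt\alpha}\Big)\ \text{ for }\hat a_x,\hat a_y .$$
The bracket in (1) has partial derivatives $O(1)$ in the first pair of variables and $\tilde O(m/N)$ in the second. Since $\lambda^{4t}=m^{3+\gamma}$, the squared error in $\hat S$ is
$$\tilde O\Big(\frac{N}{\alpha\, m^{1+\gamma}}\Big)=\tilde O\big(N^{1-\beta'-\gamma\kappa'}\big)=o(1).$$

**Errors for dense signatures.** The same calculation with $\alpha=1$ shows that exact counts give error $o(1)$. Let $b=\lfloor N^\beta\rfloor$. The number of zeros in the signature of a set $A$ has mean $b(1-1/N)^{|A|}$. Its variance is at most $b$, since the bits are negatively correlated.

Inverting the mean estimates $|A|/N$ to within $O(b^{-1/2})$ in probability. Intersections follow by OR and inclusion–exclusion, which is the estimator used in [1]. The added squared error in $\hat S$ is of order $N^4/(m^{3+\gamma}b)=o(1)$. ∎

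### A.6 Optimal Prediction: Proof of Theorem 3.1(b)

Since $\Gamma>1$, we can choose $\kappa'<\bar\kappa$ and $\beta'$ satisfying setting 1 of Theorem 3.2. If $\kappa\ge1$, then $\beta>1-\gamma$, so setting 2 holds for $\kappa'$ close to $1$. In both cases the features yield the products $Z_xZ_y$ up to $o(1)$.

**Two facts about the root limit $Z$.** Given the root type $\sigma$, the mean of $Z$ is $\sigma\lambda/(\lambda-1)$, and the factor $\lambda/(\lambda-1)$ is positive.

First, almost surely, $Z=0$ exactly when the tree is finite. For every $j$,
$$Z=\lambda^{-j}\sum_{i\text{ at depth }j}\sigma_iZ^{(i)},$$
where the $Z^{(i)}$ are independent copies of $Z$ given root type $+1$. They are nondegenerate, having an atom at zero and nonzero mean. By the Kolmogorov–Rogozin inequality, a signed sum of $n$ such variables has atoms of size $O(n^{-1/2})$. In an infinite tree the generation sizes tend to infinity, which proves the fact.

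Second, $\mathbb E[\sigma\operatorname{sign}Z]>0$. We may assume $\lambda>0$, since negating the types at odd depths changes the sign of $\lambda$ and multiplies $Z$ by a positive constant. Couple the two root types by letting each child copy its parent with probability $\theta$ and otherwise draw a shared fresh type. Then $Z^+\ge Z^-$, and $Z^-$ has the law of $-Z^+$.

Suppose the root has many children, all of which copy it. By the law of large numbers, $Z^-<0<Z^+$ then holds with positive probability. So $\mathbb E\operatorname{sign}Z^+>\mathbb E\operatorname{sign}Z^-$, as required.

**The predictor.** Take $L\ge1$. For a depth-$L$ node $x$ with parent $p$, let $Z_{x\to p}$ be the limit for $x$ after deleting the edge $xp$. Define $Z_{p\to x}$ likewise. Then
$$Z_x=Z_{x\to p}+Z_{p\to x}/\lambda,\qquad Z_p=Z_{p\to x}+Z_{x\to p}/\lambda,$$
and so
$$Z_x-Z_p/\lambda=(1-\lambda^{-2})Z_{x\to p}.\tag{12}$$

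The variables $O_x=\operatorname{sign}Z_{x\to p}$ are independent observations of the depth-$L$ types through a symmetric channel. By the second fact, this channel is nontrivial. Let $\mathrm{BP}_u(O)$ be the posterior mean of $\sigma_u$ given the depth-$L$ tree at $u$ and these observations. Belief propagation computes it, and it is odd in $O$. Write $\tilde X_u=\mathrm{BP}_u(O)$, and define $\tilde X_v$ likewise.

Let $\operatorname{sign}_c(z)=\operatorname{sign}(z)\mathbf 1[|z|>c]$. For depth-$L$ nodes $x$ below $u$, set
$$\hat O_x=\operatorname{sign}_c\big(\hat S(x,v)-\hat S(p,v)/\lambda\big).$$
Do the same below $v$, with the roles of $u$ and $v$ exchanged. Define
$$f=\mathrm{BP}_u(\hat O)\;\mathrm{BP}_v(\hat O)\;\operatorname{sign}_c\hat S(u,v),$$
and put $f=0$ if $G_L$ does not consist of two disjoint trees.

Let $N\to\infty$ and then $c\to0$. By Theorem 3.2 and (12), with probability tending to one:

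- $\hat O_x=O_x\operatorname{sign}Z_v$ below $u$;
- $\hat O_x=O_x\operatorname{sign}Z_u$ below $v$;
- the last factor of $f$ is $\operatorname{sign}(Z_uZ_v)$.

If $Z_uZ_v\ne0$, the signs cancel and $f=\tilde X_u\tilde X_v$. Otherwise one tree is finite by the first fact, and both sides are zero. The two trees are independent, so
$$\mathbb E(f-Y)^2\to1-(\mathbb E\tilde X_u^2)^2.\tag{13}$$

**Comparison with the Bayes score.** Following [10], reveal $G$ together with the types of all nodes at distance at least $L$ from both $u$ and $v$. W.h.p., the edges give the remaining types the posterior of two broadcast trees with observed leaves.

The non-edges at a hidden node change its likelihood ratio by a factor
$$\exp\Big(O\Big(\frac{|\sum_w\sigma_w|+K}N\Big)\Big)=1+o(1).$$
So the posterior mean of $Y$ is $X_uX_v+o(1)$ in probability, where $X_u$ and $X_v$ are the tree posterior means given the exact depth-$L$ types. By Jensen's inequality, $\limsup\mathbb E\eta^2\le(\mathbb EX_u^2)^2$.

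The predictor $f$ depends only on $(G,u,v)$ and the independent hash. Hence
$$\mathbb E(f-\eta)^2=\mathbb E(f-Y)^2-1+\mathbb E\eta^2 .$$
By (13),
$$\limsup_{c\to0}\,\limsup_{N\to\infty}\,\mathbb E(f-\eta)^2\le(\mathbb EX_u^2)^2-(\mathbb E\tilde X_u^2)^2 .$$
Robust reconstruction shows that the right side tends to zero as $L\to\infty$. Choose $L$ large and then $c$ small.

Finally, letting $N\to\infty$ and then $c\to0$,
$$\mathbb E[\eta\operatorname{sign}_c\hat S(u,v)]=\mathbb E[Y\operatorname{sign}_c\hat S(u,v)]\to\big(\mathbb E[\sigma\operatorname{sign}Z]\big)^2>0.$$
Thus $\liminf\mathbb E\eta^2>0$. ∎

## B Limitations

**Model.** The results concern two symmetric communities without node features. The constructions assume known $d$ and $\lambda$ and a fully random hash. We determine exponents only, and leave the boundary $\Gamma=1$ open. We report no experiments.

**Scope of the lower bound.** The predictor has constant depth and sees the graph only through $F_L$. The bound does not cover parameters trained on the same graph, which could memorize its communities. It also does not cover message passing of growing depth, or encodings that are not mergeable functions of neighborhoods.

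**Preprocessing.** Section 3.4 compares the input needed per link. Computing all signatures takes $k$ rounds of merging along the edges, for a one-time cost of $\tilde O(Nb)$.
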